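\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{Convex Lattice Chains and Optimal Allocations\\ for Best-$k$-Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At the optimal allocation for identifying the best $k$ of $K=k+m$ arms, only some of the $km$ comparisons between top and bottom arms are binding. They form a bipartite graph, and each of its connected components has its own balance equation. We determine which graphs occur. For distinct means, the answer is the same in every one-parameter exponential family: they are exactly the sets of cells crossed by an increasing, strictly convex curve joining opposite corners of a $k\times m$ grid. A bijection with marked convex lattice chains then counts them exactly. When $k$ and $m$ are comparable, there are $\exp\{(3.256\ldots+o(1))(km)^{1/3}\}$ graphs, and the largest number of components is asymptotic to $3(km/\pi^2)^{1/3}$. The curve also gives necessary and sufficient optimality conditions without dual variables, a last-passage formula for the problem complexity, and a near-linear algorithm for the optimal allocation. Finally, for all but a vanishing fraction of the graphs, no fixed tuning parameter makes the optimal allocation stationary for top-two sampling.
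\end{abstract}

\section{Introduction}

We study the optimal sampling proportions for finding the $k$ arms with the largest means in a bandit with $K$ arms. These proportions maximize the weakest evidence separating a top arm from a bottom arm. They determine the fixed-confidence sample complexity, and asymptotically optimal algorithms are designed to approach them.

For $k=1$, every comparison with the best arm is binding, and one further equation fixes the allocation \citep{GJ04,GK16}. For $k>1$, the set of binding comparisons depends on the instance. \citet{YQWY23} record this set as a bipartite graph and show that every connected component satisfies a separate balance equation. A graph with two components is behind their counterexample to top-two sampling with a fixed tuning parameter $\beta$. For Gaussian bandits with $(K,k)=(5,2)$ they find three possible graphs, which they call scenarios. They leave the general case aside because of the combinatorial number of scenarios, and work with dual variables instead.

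We ask which scenarios exist and how many there are. Write $m=K-k$. There are $2^{(1-o(1))km}$ bipartite graphs without isolated vertices, and exponentially many remain even if edges are not allowed to cross. We show that the number of scenarios is only $\exp\{\Theta(K^{2/3})\}$ when $k$ and $m$ are comparable. The reason is that an optimal allocation traces a convex curve in the grid of comparisons.

\paragraph{Our contributions.}
We associate a polygonal curve with every allocation. Optimality can be decided by $O(K)$ checks along this curve, and the optimal curve is convex (Theorem~\ref{thm:trace}). It maximizes a sum of two-armed complexities, which in the Gaussian case is the functional of last-passage percolation (Theorem~\ref{thm:lpp}).

Our main result is that convexity is the only restriction. Every pattern of cells crossed by an increasing, strictly convex curve occurs on an open set of instances, in every exponential family (Theorem~\ref{thm:main}). We deduce the exact number of scenarios, its growth rate, and the sharp asymptotic number of balance equations that an instance can require (Theorem~\ref{thm:count}).

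We give two applications. The obstruction to $\beta$-tuning that \citet{YQWY23} found in one instance is present in almost every scenario (Corollary~\ref{cor:beta}). The optimal allocation can be computed to high accuracy with a number of scalar operations nearly linear in $K$, although it is defined by $km$ constraints (Theorem~\ref{thm:alg}).

\paragraph{Related work.}
The closest work is \citet{YQWY23}. Besides the results above, it proves uniqueness and monotonicity of the optimal allocation and gives KKT conditions. Balance conditions for subset selection also appear in \citet{GC15} and \citet{ZPZZ23}, but they are not sufficient in general. \citet{QY23} extend the dual approach to other exploration problems and regard an explicit description of the best-$k$ balance conditions as nearly infeasible. \citet{GR26} still name this structure as the difficulty in passing from $k=1$ to general $k$. We know of no earlier classification or count for general $(K,k)$.

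For Gaussian rewards, the constraints are additive in the reciprocal sample sizes. The absence of crossing edges is then an instance of the Monge property behind the north-west corner rule \citep{Hof63}, and the program has the form of a dual unbalanced transport problem on the line \citep{SVP22}. For other rewards we replace additivity by a single-crossing property of the divergence. The Monge property alone does not give convexity of the curve.

The lattice geometry that we use is classical. Lattice points on convex curves go back to \citet{Jar26}, and digitized convex curves are studied by \citet{BLPR09}. Convex lattice chains were counted by \citet{Bar95}, \citet{Ver94} and \citet{Sin94}, and with a weight on each vertex by \citet{BE17}. Our asymptotic calculations follow the methods of Sinai and Jarn\'ik. What is new is the identification of these objects with the scenarios of a bandit problem.

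\section{Preliminary}

\paragraph{Problem formulation.}
The rewards belong to a one-parameter exponential family whose mean ranges over an open interval. Its variance function $V$ is positive and continuous, and its Kullback--Leibler divergence is
\begin{equation}\label{eq:d}
d(\theta,t)=\int_\theta^t\frac{s-\theta}{V(s)}\,\mathrm ds .
\end{equation}
We use no other property of the family. We number the top and bottom arms separately. Unless stated otherwise, their means are distinct:
\[
a_1>\dots>a_k>b_1>\dots>b_m .
\]
An allocation is a probability vector $\bm p=(p_1,\dots,p_k,q_1,\dots,q_m)$.

\paragraph{Optimal allocation problem.}
Sample sizes $x,y>0$ for top arm $i$ and bottom arm $j$ provide the evidence
\[
C_{i,j}(x,y)\triangleq x\,d(a_i,t_{i,j})+y\,d(b_j,t_{i,j}),
\qquad t_{i,j}\triangleq\frac{xa_i+yb_j}{x+y}.
\]
The evidence is zero if $xy=0$. We call $t_{i,j}$ the \emph{contact point} and abbreviate $C_{i,j}(p_i,q_j)$ to $C_{i,j}(\bm p)$. The optimal allocation $\bm p^*$ is the unique maximizer in
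\[
\Gamma^*\triangleq\max_{\bm p}\min_{(i,j)\in[k]\times[m]}C_{i,j}(\bm p),
\]
and $T^*\triangleq1/\Gamma^*$ is the fixed-confidence problem complexity \citep{YQWY23}.

\paragraph{Scenarios.}
A pair $(i,j)$ is \emph{binding} if $C_{i,j}(\bm p^*)=\Gamma^*$. A \emph{scenario} is a subset of $[k]\times[m]$ that is the set of binding pairs of some instance. We view it both as a bipartite graph and as a set of cells in $[0,k]\times[0,m]$, where cell $(i,j)$ is the open square $(i-1,i)\times(j-1,j)$.

\section{Optimality conditions via convex curves}

\subsection{Necessary and sufficient conditions without dual variables}

\begin{definition}[Trace]
Let $\bm p$ be a positive allocation. Its \emph{trace} starts at $(0,0)$ and moves through cell $(i,j)$ with slope
\[
\rho_{i,j}\triangleq\frac{d(b_j,t_{i,j})}{d(a_i,t_{i,j})}
\]
until it reaches the top or the right side of the rectangle. If it meets an interior lattice point $(i,j)$, it continues into cell $(i+1,j+1)$. In that case we call the cells $(i+1,j)$ and $(i,j+1)$ the \emph{corners} at that point.
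\end{definition}

\begin{theorem}[Optimality and convexity]\label{thm:trace}
A positive allocation $\bm p$ is optimal if and only if
\begin{enumerate}
\item its trace ends at $(k,m)$;
\item $C_{i,j}(\bm p)$ has the same value on all cells crossed by the trace; and
\item $C_{i,j}(\bm p)$ is at least this value on every corner.
\end{enumerate}
The slope of the optimal trace increases strictly at every change of cell. The binding pairs are the crossed cells, together with at most one corner at each interior lattice point of the trace.
\end{theorem}

The proof is in Appendix~\ref{app:trace}. The trace crosses at most $K-1$ cells, so the conditions take $O(K)$ evaluations of $d$ to check. They do not require a guess of the scenario.

\begin{remark}[Gaussian bandits]\label{rem:gauss}
With a common variance, $\rho_{i,j}=p_i^2/q_j^2$. Put $P_i=\sum_{r\le i}p_r^2$ and $Q_j=\sum_{r\le j}q_r^2$. In coordinates $(u,v)$, the trace satisfies $p_i^2\,\mathrm du=q_j^2\,\mathrm dv$. Hence it ends at $(k,m)$ exactly when $P_k=Q_m$, which is the usual overall balance. It then crosses cell $(i,j)$ exactly when the intervals $(P_{i-1},P_i)$ and $(Q_{j-1},Q_j)$ intersect. So the partial sums of squares specify which comparisons must be equalized.
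\end{remark}

\subsection{Problem complexity as a last-passage time}

The complexity of a two-armed problem with sampling costs $u$ and $v$ is
\[
T_{i,j}(u,v)\triangleq\inf\{ux+vy: C_{i,j}(x,y)\ge1\}.
\]
Let $\gamma$ be the graph of a strictly increasing, piecewise linear function from $[0,k]$ onto $[0,m]$. Write $u_{i,j}(\gamma)$ and $v_{i,j}(\gamma)$ for the width and height of its part in cell $(i,j)$.

\begin{theorem}[Last-passage formula]\label{thm:lpp}
We have $T^*=\max_\gamma\sum_{i,j}T_{i,j}\big(u_{i,j}(\gamma),v_{i,j}(\gamma)\big)$, and the trace of $\bm p^*$ attains the maximum. For Gaussian rewards with variance $\sigma^2$, this reads
\[
T^*=\max_\gamma\sum_{i,j}\frac{2\sigma^2}{(a_i-b_j)^2}
\Big(\sqrt{u_{i,j}(\gamma)}+\sqrt{v_{i,j}(\gamma)}\Big)^2 .
\]
\end{theorem}

The proof is also in Appendix~\ref{app:trace}. The function $(\sqrt u+\sqrt v)^2$ is the shape function of last-passage percolation with exponential weights \citep{Ros81}. The Gaussian formula is the corresponding variational problem for piecewise constant mean weights; see \citet{CG21}. We do not use any percolation result.

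\begin{example}
\citet{YQWY23} consider the means $(0.51,0.5,0,-0.01,-0.092)$ with $k=2$ and $\sigma^2=1/4$. They report $\bm p^*\approx(0.2185,0.2371,0.2185,0.2026,0.1232)$. The trace has slopes approximately $1$, $1.37$ and $3.70$, and it passes through the lattice point $(1,1)$. This is where their graph disconnects. Theorem~\ref{thm:lpp} gives
\[
T^*\approx\frac12\left[\frac4{0.51^2}+\frac{(\sqrt{0.73}+1)^2}{0.51^2}
+\frac{(\sqrt{0.27}+1)^2}{0.592^2}\right]\approx17.594,
\]
in agreement with their value $\Gamma^*\approx0.056836$.
\end{example}

\begin{remark}[Extensions]\label{rem:ext}
We prove Theorems~\ref{thm:trace} and~\ref{thm:lpp} with arbitrary positive sampling costs, which become the widths and heights of the cells. This covers tied means within either group, since tied arms can be merged into one arm whose cost is their number. It also covers Gaussian arms with unequal variances, where the costs are the variances. Separately, all our results hold for the reversed divergence in the large deviations formulation of \citet{GJ04}, because it has the form~\eqref{eq:d} in the natural parameter.
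\end{remark}

\section{Complete characterization of the scenarios}

\subsection{Scenarios and convex lattice chains}

For a sequence $0=z_0<z_1<\dots<z_k=m$, define
\[
\mathcal E(\bm z)\triangleq\{(i,j):\lfloor z_{i-1}\rfloor<j\le\lceil z_i\rceil\}.
\]
These are the cells crossed by any strictly increasing continuous curve through the points $(i,z_i)$. We call $\bm z$ \emph{strictly convex} if the differences $z_i-z_{i-1}$ increase strictly.

A \emph{chain} is a polygonal line from $(0,0)$ to $(k,m)$ whose vertices are lattice points and whose edges have strictly increasing slopes in $(0,\infty)$. We identify it with a convex function $g$. A \emph{marked chain} $(g,\mathcal M)$ is a chain together with a subset $\mathcal M$ of its interior vertices. Set $z_i=g(i)$ at the endpoints and the marked vertices, and $z_i=g(i)-\epsilon$ at every other integer $i$. For small $\epsilon>0$ the set $\mathcal E(\bm z)$ does not depend on $\epsilon$, and we denote it by $\mathcal E(g,\mathcal M)$.

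\begin{theorem}[Classification]\label{thm:main}
Fix any one-parameter exponential family. For $\mathcal E\subseteq[k]\times[m]$, the following are equivalent:
\begin{enumerate}
\item $\mathcal E$ is a scenario;
\item $\mathcal E=\mathcal E(\bm z)$ for a strictly convex sequence $\bm z$;
\item $\mathcal E=\mathcal E(g,\mathcal M)$ for a marked chain $(g,\mathcal M)$;
\item $\mathcal E$ is the set of binding pairs on a nonempty open set of instances.
\end{enumerate}
The marked chain is unique, and the graph $\mathcal E$ has $|\mathcal M|+1$ connected components.
\end{theorem}

We prove this in Appendix~\ref{app:main}. By the last item, no scenario can be dismissed as degenerate. This includes those whose trace passes through many lattice points.

\begin{example}[Two out of five]
For $(k,m)=(2,3)$ there are two chains: the straight segment, and the chain with a vertex at $(1,1)$. The vertex may be marked or not. This gives the three scenarios of \citet{YQWY23}, which correspond to $1<z_1<3/2$, to $z_1=1$ and to $0<z_1<1$.
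\end{example}

\subsection{The number of scenarios and of balance equations}

Let $S(k,m)$ be the number of scenarios and $S_{\rm c}(k,m)$ the number of connected ones. Let $L(k,m)$ be the largest number of connected components in a scenario.

\begin{theorem}[Enumeration]\label{thm:count}
As formal power series,
\begin{equation}\label{eq:gf}
1+2\sum_{k,m\ge1}S(k,m)X^kY^m=
\prod_{\substack{u,v\ge1\\ \gcd(u,v)=1}}\frac{1+X^uY^v}{1-X^uY^v}.
\end{equation}
For all $k$ and $m$, we have $L(k,m)\le\frac52(km)^{1/3}$. If $k,m\to\infty$ with $m=o(k^2)$ and $k=o(m^2)$, then
\[
\log S\sim3\left(\frac{7\zeta(3)}{4\zeta(2)}\,km\right)^{1/3},\qquad
\log S_{\rm c}\sim3\left(\frac{\zeta(3)}{\zeta(2)}\,km\right)^{1/3},\qquad
L\sim3\left(\frac{km}{\pi^2}\right)^{1/3},
\]
where $\zeta$ is the Riemann zeta function.
\end{theorem}

The proof is in Appendix~\ref{app:count}. Table~\ref{tab} lists small cases.

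\begin{table}[ht]
\centering
\begin{tabular}{lrrrrr}
\toprule
$(K,k)$ & $(5,2)$ & $(6,3)$ & $(7,3)$ & $(8,4)$ & $(10,5)$\\
\midrule
Graphs without isolated vertices & 25 & 265 & 2161 & 41503 & 24997921\\
Those without crossing edges & 5 & 13 & 25 & 63 & 321\\
Scenarios & 3 & 3 & 7 & 11 & 29\\
Connected scenarios & 2 & 2 & 4 & 5 & 11\\
\bottomrule
\end{tabular}
\caption{Candidate graphs and actual scenarios.}\label{tab}
\end{table}

\subsection{Implication for $\beta$-tuning}

A top-two algorithm with $\beta$-tuning proposes a top arm and a bottom arm, and samples the former with probability $\beta$ \citep{Rus20,YQWY23}. We call $\bm p$ \emph{$\beta$-stationary} if there is a probability vector $\bm\nu$, supported on the pairs that minimize $C_{i,j}(\bm p)$, such that
\[
p_i=\beta\sum_j\nu_{i,j}\quad\text{and}\quad q_j=(1-\beta)\sum_i\nu_{i,j}
\qquad\text{for all }i,j.
\]
These are the long-run equations of an algorithm that proposes the pair $(i,j)$ with frequency $\nu_{i,j}$ and spends a vanishing fraction of time on non-minimal pairs.

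\begin{corollary}[Failure of a single tuning parameter]\label{cor:beta}
If the graph of binding pairs is disconnected, then $\bm p^*$ is not $\beta$-stationary for any $\beta$. In the asymptotic regime of Theorem~\ref{thm:count}, the fraction of scenarios that are connected is $\exp\{-(0.554\ldots+o(1))(km)^{1/3}\}$.
\end{corollary}

The proof is at the end of Appendix~\ref{app:count}. The fraction counts scenarios, and is not a probability under a distribution on the means.

\section{Computing the optimal allocation}

We count as one \emph{scalar operation} an arithmetic operation, a comparison, an evaluation of $d$, or the solution of $C_{i,j}(x,y)=1$ for one argument given the other. The last operation is explicit for Gaussian rewards. In general it is the monotone scalar inversion that \citet{GK16} use for $k=1$. We do not analyze bit complexity.

\begin{theorem}[Near-linear computation]\label{thm:alg}
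Consider any one-parameter exponential family and any instance with $a_k>b_1$, allowing ties within either group. Suppose that we are given $\epsilon\in(0,1/2)$ and
\[
\Lambda\ge\max\left\{K,\ \frac{a_1-b_m}{a_k-b_1},\
\frac{\max_{[b_m,a_1]}V}{\min_{[b_m,a_1]}V}\right\}.
\]
Then $T^*$ and every coordinate of $\bm p^*$ can be computed to relative error $\epsilon$ with $O\big(K\log K\,\log^2(\Lambda/\epsilon)\big)$ scalar operations.
\end{theorem}

The algorithm locates the optimal trace on the middle vertical grid line and recurses on the two resulting rectangles, as in the splitting scheme of \citet{Hir75}. To test a candidate height, it compares the sample sizes that the two rectangles assign to the bottom arm they share. Each of these is found by bisection, with one pass through the rectangle per step. Appendix~\ref{app:alg} gives the details.

\section{Conclusion}

The binding comparisons in best-$k$-arm identification follow a convex curve, and every increasing, strictly convex curve gives a scenario. The case analysis for general $(K,k)$ is therefore independent of the reward family, and it reduces to the enumeration of convex lattice chains. Our results concern the allocation problem. We have not analyzed sampling rules that balance the conditions of Theorem~\ref{thm:trace} directly from data.

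\begin{thebibliography}{99}
\small
\bibitem[B\'ar\'any(1995)]{Bar95} I. B\'ar\'any. The limit shape of convex lattice polygons. \emph{Discrete Comput. Geom.}, 13, 1995.
\bibitem[Brlek et al.(2009)]{BLPR09} S. Brlek, J.-O. Lachaud, X. Proven\c{c}al, and C. Reutenauer. Lyndon + Christoffel = digitally convex. \emph{Pattern Recognition}, 42, 2009.
\bibitem[Bureaux and Enriquez(2017)]{BE17} J. Bureaux and N. Enriquez. Asymptotics of convex lattice polygonal lines with a constrained number of vertices. \emph{Israel J. Math.}, 222, 2017.
\bibitem[Ciech and Georgiou(2021)]{CG21} F. Ciech and N. Georgiou. Last passage percolation in an exponential environment with discontinuous rates. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 57, 2021.
\bibitem[Gao and Chen(2015)]{GC15} S. Gao and W. Chen. A note on the subset selection for simulation optimization. \emph{Winter Simulation Conference}, 2015.
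\bibitem[Garivier and Kaufmann(2016)]{GK16} A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. \emph{COLT}, 2016.
\bibitem[Glynn and Juneja(2004)]{GJ04} P. Glynn and S. Juneja. A large deviations perspective on ordinal optimization. \emph{Winter Simulation Conference}, 2004.
\bibitem[Goldberger and Rudi(2026)]{GR26} M. Goldberger and N. Rudi. A simple and general approach to top-$k$ selection. arXiv:2610.26407, 2026.
\bibitem[Hirschberg(1975)]{Hir75} D. S. Hirschberg. A linear space algorithm for computing maximal common subsequences. \emph{Commun. ACM}, 18, 1975.
\bibitem[Hoffman(1963)]{Hof63} A. J. Hoffman. On simple linear programming problems. \emph{Proc. Sympos. Pure Math.}, 7, 1963.
\bibitem[Jarn\'ik(1926)]{Jar26} V. Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven. \emph{Math. Z.}, 24, 1926.
\bibitem[Qin and You(2023)]{QY23} C. Qin and W. You. Dual-directed algorithm design for efficient pure exploration. arXiv:2310.19319, 2023.
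\bibitem[Rost(1981)]{Ros81} H. Rost. Non-equilibrium behaviour of a many particle process: density profile and local equilibria. \emph{Z. Wahrsch. Verw. Gebiete}, 58, 1981.
\bibitem[Russo(2020)]{Rus20} D. Russo. Simple Bayesian algorithms for best-arm identification. \emph{Oper. Res.}, 68, 2020.
\bibitem[S\'ejourn\'e et al.(2022)]{SVP22} T. S\'ejourn\'e, F.-X. Vialard, and G. Peyr\'e. Faster unbalanced optimal transport: translation invariant Sinkhorn and 1-D Frank-Wolfe. \emph{AISTATS}, 2022.
\bibitem[Sinai(1994)]{Sin94} Ya. G. Sinai. Probabilistic approach to the analysis of statistics for convex polygonal lines. \emph{Funct. Anal. Appl.}, 28, 1994.
\bibitem[Topkis(1978)]{Top78} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.
\bibitem[Vershik(1994)]{Ver94} A. M. Vershik. The limit shape of convex lattice polygons and related topics. \emph{Funct. Anal. Appl.}, 28, 1994.
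\bibitem[You et al.(2023)]{YQWY23} W. You, C. Qin, Z. Wang, and S. Yang. Information-directed selection for top-two algorithms. \emph{COLT}, 2023. arXiv:2205.12086.
\bibitem[Zhang et al.(2023)]{ZPZZ23} G. Zhang, Y. Peng, J. Zhang, and E. Zhou. Asymptotically optimal sampling policy for selecting top-$m$ alternatives. \emph{INFORMS J. Comput.}, 35, 2023.
\end{thebibliography}

\appendix

\section{Proofs of Theorems \ref{thm:trace} and \ref{thm:lpp}}\label{app:trace}

\subsection{Preliminary}

Define
\[
A_i(t)=d(a_i,\min\{t,a_i\}),\qquad B_j(t)=d(b_j,\max\{t,b_j\}).
\]
Then $A_i(t)$ is nonincreasing in $i$ and in $t$, and $B_j(t)$ is nondecreasing in $j$ and in $t$. Differentiating~\eqref{eq:d} shows that
\[
C_{i,j}(x,y)=\min_t\{xA_i(t)+yB_j(t)\},
\]
with unique minimizer $t_{i,j}\in(b_j,a_i)$. So $C_{i,j}$ is concave and homogeneous of degree one, with positive gradient $(A_i(t_{i,j}),B_j(t_{i,j}))$. As $x$ grows from $0$ to $\infty$, it increases from $0$ to $yB_j(a_i)$. The corresponding limit in $y$ is $xA_i(b_j)$.

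Given positive costs $w_i$ and $w'_j$, consider
\begin{equation}\label{eq:P}
T=\min\Big\{\sum_iw_ix_i+\sum_jw'_jy_j\ :\ C_{i,j}(x_i,y_j)\ge1\text{ for all }i,j\Big\}.
\end{equation}
With unit costs, the value is $T^*$ and the solution is $T^*\bm p^*$. For general costs, we give cell $(i,j)$ width $w_i$ and height $w'_j$ and define the trace as before. Scaling $(\bm x,\bm y)$ does not change its trace.

The minimum in~\eqref{eq:P} is attained, and Slater's condition holds. Hence a feasible point is optimal if and only if there are multipliers $\mu_{i,j}\ge0$, supported on the pairs with $C_{i,j}=1$, such that
\begin{equation}\label{eq:KKT}
w_i=\sum_j\mu_{i,j}A_i(t_{i,j}),\qquad w'_j=\sum_i\mu_{i,j}B_j(t_{i,j}).
\end{equation}
In that case $T=\sum\mu_{i,j}$, and every feasible $(\tilde{\bm x},\tilde{\bm y})$ satisfies
\begin{equation}\label{eq:gap}
\sum_iw_i\tilde x_i+\sum_jw'_j\tilde y_j-T
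=\sum_{i,j}\mu_{i,j}\big(\tilde x_iA_i(t_{i,j})+\tilde y_jB_j(t_{i,j})-1\big).
\end{equation}
All summands on the right are nonnegative. If they vanish, then on each pair with $\mu_{i,j}>0$ the two points have the same contact point and the same evidence, and hence the same sample sizes. Every arm belongs to such a pair, so the solution is unique.

For positive $(\bm x,\bm y)$, we write $F_i=x_iA_i$ and $G_j=y_jB_j$.

\subsection{Order of the binding pairs}

\begin{lemma}[Single crossing]\label{lem:cross}
For $i<i'$, the ratio $A_{i'}/A_i$ has a negative derivative on $\{t<a_{i'}\}$. For $j<j'$, the ratio $B_j/B_{j'}$ has a positive derivative on $\{t>b_j\}$.
\end{lemma}

\begin{proof}
For $s<a_i$, put $\omega(s)=(a_i-s)/V(s)$ and $r(s)=(a_{i'}-s)_+/(a_i-s)$. The function $r$ decreases strictly until it vanishes. For $t<a_{i'}$,
\[
A_i(t)=\int_t^{a_i}\omega,\qquad A_{i'}(t)=\int_t^{a_i}r\omega<r(t)A_i(t).
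\]
The derivative of the ratio is $\omega(t)\big(A_{i'}(t)-r(t)A_i(t)\big)/A_i(t)^2<0$. The second claim follows by the reflection $t\mapsto-t$.
\end{proof}

\begin{lemma}[Order]\label{lem:order}
Suppose that $C_{i,j}=C_{i',j'}=1$, with contact points $t$ and $t'$, and that $C_{i,j'},C_{i',j}\ge1$. Then
\begin{equation}\label{eq:order}
\begin{aligned}
0<F_i(t)&\le F_{i'}(t), &\qquad 0<F_{i'}(t')&\le F_i(t'),\\
0<G_j(t)&\le G_{j'}(t), & 0<G_{j'}(t')&\le G_j(t').
\end{aligned}
\end{equation}
Moreover, each of the inequalities $i<i'$ and $j<j'$ implies $t<t'$.
\end{lemma}

\begin{proof}
We have $F_i(t)+G_j(t)=1\le F_{i'}(t)+G_j(t)$, which gives the first inequality. The other three follow in the same way.

Let $i<i'$. By~\eqref{eq:order}, both contact points lie below $a_{i'}$, and $F_{i'}/F_i$ is at least one at $t$ and at most one at $t'$. Lemma~\ref{lem:cross} gives $t\le t'$. If $t=t'$, then $F_i(t)=F_{i'}(t)$, so both $F_i+G_j$ and $F_{i'}+G_j$ are minimized at $t$. Thus $F_i$ and $F_{i'}$ have equal values and equal derivatives at $t$, contradicting Lemma~\ref{lem:cross}. For $j<j'$, apply the same argument to $G_j/G_{j'}$.
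\end{proof}

A \emph{staircase} is a sequence of pairs from $(1,1)$ to $(k,m)$ with steps $(1,0)$, $(0,1)$ and $(1,1)$. The corners of a diagonal step from $(i,j)$ are $(i+1,j)$ and $(i,j+1)$.

\begin{lemma}[Local feasibility]\label{lem:local}
If $C_{i,j}=1$ on a staircase and $C_{i,j}\ge1$ on its corners, then $C_{i,j}\ge1$ for all pairs.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:order} applies to consecutive pairs, so the contact points along the staircase satisfy $t_1<\dots<t_n$. Suppose that the top index changes from $i$ to $i+1$ between positions $s$ and $s+1$. By~\eqref{eq:order} and Lemma~\ref{lem:cross},
\[
F_i(t)\le F_{i+1}(t)\quad\text{for }t\le t_s,\qquad
F_{i+1}(t)\le F_i(t)\quad\text{for }t\ge t_{s+1}.
\]
The same holds for $G_j$ and $G_{j+1}$ when the bottom index changes.

It follows that for $t\in[t_s,t_{s+1}]$, both $\min_iF_i(t)$ and $\min_jG_j(t)$ are attained by arms occurring at position $s$ or $s+1$. By hypothesis, the sum of these minima is at least one. For $t\le t_1$ the minima are attained by the first pair, and for $t\ge t_n$ by the last. Hence $F_i(t)+G_j(t)\ge1$ for all $i,j,t$.
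\end{proof}

\subsection{Completing the proofs}

\begin{proof}[Proof of Theorem \ref{thm:trace}]
Let $(\bm x,\bm y)$ solve~\eqref{eq:P}. By Lemma~\ref{lem:order}, no two binding pairs satisfy $i<i'$ and $j>j'$. So the binding pairs are totally ordered coordinatewise, and their contact points increase strictly in this order. By the monotonicity of $A$ and $B$, the slopes $\rho_{i,j}=B_j(t_{i,j})/A_i(t_{i,j})$ increase strictly too.

Take multipliers satisfying~\eqref{eq:KKT}. The pairs with $\mu_{i,j}>0$ cover every arm, so they form a staircase. Starting at the origin, concatenate the vectors
\begin{equation}\label{eq:segments}
\mu_{i,j}\big(A_i(t_{i,j}),B_j(t_{i,j})\big)
\end{equation}
in order. The pairs containing a given arm are consecutive. By~\eqref{eq:KKT}, their widths sum to $w_i$ for a top arm, and their heights sum to $w'_j$ for a bottom arm. So each segment crosses its own cell with slope $\rho_{i,j}$, and the curve ends at the upper right vertex of the rectangle. This curve is the trace, and the three conditions hold. In particular, the multipliers are unique.

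Any other binding pair is comparable with every pair of the staircase, so it is a corner. The two corners of a step are incomparable, so at most one of them is binding.

Conversely, assume the three conditions and scale the allocation so that the common value is one. Lemma~\ref{lem:local} gives feasibility. Define $\mu_{i,j}$ as the width of the trace in cell $(i,j)$ divided by $A_i(t_{i,j})$. Then~\eqref{eq:KKT} holds, which proves optimality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lpp}]
Let $(\bm x,\bm y)$ solve~\eqref{eq:P}. For any curve,
\[
\sum_{i,j}T_{i,j}(u_{i,j},v_{i,j})\le\sum_{i,j}(u_{i,j}x_i+v_{i,j}y_j)=T.
\]
If $C_{i,j}(x,y)\ge1$, then $xA_i(t)+yB_j(t)\ge1$ for every $t$. So the value of $T_{i,j}$ on the segment~\eqref{eq:segments} is at least $\mu_{i,j}$. Since $\sum\mu_{i,j}=T$, the trace attains the bound. In the Gaussian case the constraint is $1/x+1/y\le(a_i-b_j)^2/(2\sigma^2)$, and the Cauchy--Schwarz inequality gives the stated value of $T_{i,j}$.
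\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

The set $\mathcal E(\bm z)$ is a staircase, with a diagonal step for each $0<i<k$ such that $z_i$ is an integer. It determines, and is determined by, these indices together with the numbers $\lceil z_i\rceil$. Item 4 clearly implies item 1.

\paragraph{Item 1 implies item 2.}
Let $z_i$ be the height of the optimal trace at abscissa $i$. By Theorem~\ref{thm:trace}, the sequence $\bm z$ is strictly convex, and the binding pairs are $\mathcal E(\bm z)$ together with some corners. Suppose that $z_i=j$ is an interior lattice point of the trace. If the corner $(i+1,j)$ is binding, decrease $z_i$ slightly. If $(i,j+1)$ is binding, increase it slightly. At most one of these cases occurs. Small changes preserve strict convexity and add exactly the binding corners to $\mathcal E(\bm z)$.

\paragraph{Items 2 and 3 are equivalent.}
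Let $\bm z$ be strictly convex, and let $g$ be the greatest convex minorant of the points $(i,\lceil z_i\rceil)$. Then $z_i\le g(i)\le\lceil z_i\rceil$. So $g$ is a chain and $\lceil g(i)\rceil=\lceil z_i\rceil$. If $0<i<k$ and $z_i$ is an integer, then $g(i)=z_i$ and
\[
g(i-1)-2g(i)+g(i+1)\ge z_{i-1}-2z_i+z_{i+1}>0 .
\]
Thus $(i,z_i)$ is a vertex of $g$. Marking exactly these vertices gives $\mathcal E(g,\mathcal M)=\mathcal E(\bm z)$.

Conversely, take a marked chain and list the abscissae of its endpoints and marked vertices. Between consecutive entries $l<r$ of this list, put
\[
z_i=g(i)-\epsilon(i-l)(r-i).
\]
The second difference is at least $2\epsilon$ at an unmarked index. At a marked index it is positive for small $\epsilon$, because $g$ has a vertex there. Hence for small $\epsilon$ the sequence is increasing and strictly convex, and $\mathcal E(\bm z)=\mathcal E(g,\mathcal M)$.

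The set $\mathcal E(g,\mathcal M)$ determines $\mathcal M$ and the numbers $\lceil g(i)\rceil$. Since $g$ has lattice vertices, it is the greatest convex minorant of these numbers. So the marked chain is unique. A staircase disconnects exactly at its diagonal steps, which gives $|\mathcal M|+1$ components.

\paragraph{Item 2 implies item 4.}
We first construct a Gaussian instance with $d(s,t)=(s-t)^2$, and then transfer it to the given family.

\emph{Step 1: the sample sizes.} Let $\phi(v)=v-\epsilon v^2$. For small $\epsilon>0$, this function increases on $[0,m]$, and the differences of the sequence $\phi(z_i)$ still increase strictly. Define positive sample sizes by
\[
x_i^2=\phi(z_i)-\phi(z_{i-1}),\qquad y_j^2=\phi(j)-\phi(j-1).
\]
Then $x_i$ increases strictly and $y_j$ decreases strictly. By Remark~\ref{rem:gauss}, for any choice of Gaussian means the trace ends at $(k,m)$ and crosses exactly the cells of $\mathcal E(\bm z)$.

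\emph{Step 2: the means.} Put $r_{i,j}=(1/x_i+1/y_j)^{1/2}$, so that $C_{i,j}=(a_i-b_j)^2/r_{i,j}^2$. The numbers $r_{i,j}$ increase strictly in $j$. Therefore
\[
\Delta_{i,j}\triangleq r_{i,j}-r_{i+1,j}=\frac{1/x_i-1/x_{i+1}}{r_{i,j}+r_{i+1,j}}
\]
is positive and decreases strictly in $j$. Start with $b_1=0$ and $a_1=r_{1,1}$, and follow the staircase, keeping $a_i-b_j=r_{i,j}$ on it:
\begin{itemize}
\item On a step from $(i,j)$ to $(i+1,j)$, set $a_{i+1}=a_i-\Delta_{i,j}$.
\item On a step to $(i,j+1)$, set $b_{j+1}=a_i-r_{i,j+1}$, which is less than $b_j$.
\item On a diagonal step, choose $s\in(\Delta_{i,j+1},\Delta_{i,j})$ and set $a_{i+1}=a_i-s$ and $b_{j+1}=a_{i+1}-r_{i+1,j+1}$.
\end{itemize}
In the last case, the choice of $s$ gives
\[
a_{i+1}-b_j>r_{i+1,j},\qquad a_i-b_{j+1}>r_{i,j+1}>r_{i,j}=a_i-b_j .
\]
So both corners are slack, and $b_{j+1}<b_j$.

Both sequences of means therefore decrease strictly. In every case $a_i-a_{i+1}\le\Delta_{i,1}$, so
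\[
a_k-b_1\ge r_{1,1}-\sum_{i<k}\Delta_{i,1}=r_{k,1}>0 .
\]
This is a valid instance. By Theorem~\ref{thm:trace}, its solution is $(\bm x,\bm y)$ and its binding pairs are exactly $\mathcal E(\bm z)$. All of them have positive multipliers.

\emph{Step 3: the given family.} Fix a mean $\theta_0$ of the family. Consider the instance with means $\theta_0+\tau\tilde a_i$ and $\theta_0+\tau\tilde b_j$, where $\tau>0$. After rescaling the sample sizes, its allocation problem is~\eqref{eq:P} with means $(\tilde{\bm a},\tilde{\bm b})$ and divergence
\[
2V(\theta_0)\tau^{-2}d(\theta_0+\tau s,\theta_0+\tau t).
\]
By~\eqref{eq:d}, this converges locally uniformly to $(s-t)^2$ as $\tau\to0$.

Take any sequence with $\tau\to0$ and $(\tilde{\bm a},\tilde{\bm b})\to(\bm a,\bm b)$. A fixed large vector is eventually feasible, so the optimal values are bounded. Hence so are the solutions and the multipliers, whose sum is the optimal value. Every limit point is feasible for the instance of Step 2 and satisfies its KKT conditions. By uniqueness, the solutions and multipliers converge to those of Step 2. Eventually, every pair in $\mathcal E(\bm z)$ has a positive multiplier and every other pair is slack.

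Since the sequence was arbitrary, the scenario is $\mathcal E(\bm z)$ for all sufficiently small $\tau$ and all $(\tilde{\bm a},\tilde{\bm b})$ in a neighborhood of $(\bm a,\bm b)$. Fixing one such $\tau$ gives an open set of instances. \qed

\section{Proofs of Theorem \ref{thm:count} and Corollary \ref{cor:beta}}\label{app:count}

\subsection{The generating function}

Let $\mathcal P$ be the set of pairs of coprime positive integers. Each edge of a chain is a positive multiple of an element of $\mathcal P$, and the edges are ordered by slope. So chains correspond to finitely supported functions $n:\mathcal P\to\{0,1,\dots\}$ with $\sum_en(e)e=(k,m)$. The number of edges is the size of the support.

Let $W_\lambda(k,m)$ be the sum over chains of $\lambda^{\text{number of edges}}$. A chain with $r$ edges has $2^{r-1}$ markings, so Theorem~\ref{thm:main} gives $W_1=S_{\rm c}$ and $W_2=2S$. Also
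\[
1+\sum_{k,m\ge1}W_\lambda(k,m)X^kY^m
=\prod_{(u,v)\in\mathcal P}\left(1+\frac{\lambda X^uY^v}{1-X^uY^v}\right).
\]
The case $\lambda=2$ is~\eqref{eq:gf}.

\subsection{The growth rate}

Let $Z_\lambda(s,t)$ be the last product at $X=e^{-s}$ and $Y=e^{-t}$. Expanding the logarithm and applying M\"obius inversion gives
\[
\log Z_1(s,t)=\sum_{r,n\ge1}\frac{\operatorname{m\ddot ob}(n)}{r(e^{rns}-1)(e^{rnt}-1)},
\]
where $\operatorname{m\ddot ob}$ is the M\"obius function. For $\log Z_2$, keep only odd $r$ and multiply by two. After multiplication by $st$, each term is at most $2/(r^3n^2)$ in absolute value. By dominated convergence, as $s,t\to0$,
\begin{equation}\label{eq:Z}
st\log Z_\lambda(s,t)\to c_\lambda,\qquad
c_1=\frac{\zeta(3)}{\zeta(2)},\quad c_2=\frac{7\zeta(3)}{4\zeta(2)} .
\end{equation}

Fix $\lambda\in\{1,2\}$, drop the subscript, and let $H=(ckm)^{1/3}$. The assumptions on $k$ and $m$ say that $H/k\to0$ and $H/m\to0$. Hence
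\[
W(k,m)\le e^{2H}Z(H/k,H/m)=e^{(3+o(1))H}.
\]

For the lower bound, note that $W(k',m')\le W(k,m)$ whenever $k'<k$ and $m'<m$. Indeed, inserting the vector $(k-k',m-m')$ into a chain in order of slope is injective and does not decrease the number of edges.

Fix $\epsilon>0$, and put $s=(1+\epsilon)H/k$, $t=(1+\epsilon)H/m$ and $H'=c/(st)=H/(1+\epsilon)^2$. With $W(0,0)=1$, let $(U,U')$ take the value $(u,v)$ with probability $W(u,v)e^{-su-tv}/Z(s,t)$. For fixed $|\xi|<1$, equation~\eqref{eq:Z} gives
\[
\log\mathbb E\,e^{\xi sU}=\log\frac{Z((1-\xi)s,t)}{Z(s,t)}
=\Big(\frac{\xi}{1-\xi}+o(1)\Big)H' .
\]
Chernoff bounds with small $\xi$ of either sign show that $sU/H'\to1$ in probability. Equivalently, $U/k\to(1+\epsilon)^{-3}$, and the same holds for $U'/m$. So eventually, with probability at least $1/2$, both ratios lie strictly between $(1+\epsilon)^{-4}$ and $1$. It follows that
\[
\tfrac12Z(s,t)\le km\,W(k,m)\exp\{-2H/(1+\epsilon)^3\}.
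\]
Thus $\liminf\log W(k,m)/H\ge3/(1+\epsilon)^3$. Letting $\epsilon\to0$ proves the claims for $S$ and $S_{\rm c}$.

\subsection{The number of components}

Marking all interior vertices shows that $L(k,m)$ is the largest number of edges in a chain. Put $\ell(u,v)=u/k+v/m$ and $\mathcal P_\tau=\{e\in\mathcal P:\ell(e)\le\tau\}$. The values of $\ell$ on the edges of a chain sum to two, so at most $2/\tau$ edges have $\ell>\tau$. By comparison with area, at most $km\tau^2/2$ positive lattice vectors have $\ell\le\tau$. Taking $\tau=(km)^{-1/3}$ gives $L\le\frac52(km)^{1/3}$.

When $k\tau\to\infty$ and $m\tau\to\infty$, M\"obius inversion and Riemann sums give
\[
|\mathcal P_\tau|\sim\frac{3km\tau^2}{\pi^2},\qquad
\sum_{e\in\mathcal P_\tau}e\sim\frac{km\tau^3}{\pi^2}\,(k,m)\quad\text{in each coordinate}.
\]
The area bound justifies taking limits term by term in the inversion. Let $\tau_0=(\pi^2/km)^{1/3}$.

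For $\tau=(1-\epsilon)\tau_0$, the sum is eventually below $(k,m)$ in both coordinates. Adding the remaining vector produces a chain with at least $|\mathcal P_\tau|$ edges. For $\tau=(1+\epsilon)\tau_0$, the sum of $\ell$ over $\mathcal P_\tau$ eventually exceeds two. Since $\mathcal P_\tau$ contains the directions with the smallest values of $\ell$, every chain then has fewer than $|\mathcal P_\tau|$ edges. Letting $\epsilon\to0$ gives $L\sim3(km/\pi^2)^{1/3}$. This completes the proof of Theorem~\ref{thm:count}. \qed

\subsection{Proof of Corollary \ref{cor:beta}}

Let $(\bm x,\bm y)$ solve~\eqref{eq:P} with unit costs. On a binding pair, put $h_{i,j}=F_i(t_{i,j})$. This is the information-directed selection probability of \citet{YQWY23}. It decreases strictly along the binding pairs, because~\eqref{eq:order} gives $F_{i'}(t')\le F_i(t')<F_i(t)$ when $t<t'$. By~\eqref{eq:KKT},
\[
x_i=\sum_j\mu_{i,j}h_{i,j},\qquad y_j=\sum_i\mu_{i,j}(1-h_{i,j}).
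\]
So the fraction of a component's samples that goes to its top arms is a weighted average of its values $h_{i,j}$. The components occupy disjoint intervals in the order of binding pairs, so these fractions are all different. If $\bm p^*$ were $\beta$-stationary, each would equal $\beta$. The second claim follows from Theorem~\ref{thm:count}, since $3c_2^{1/3}-3c_1^{1/3}=0.554\ldots$ \qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\subsection{Preliminary}

Sort the arms and merge ties as in Remark~\ref{rem:ext}. The grid lines still have integer coordinates. After an affine change of the means and a rescaling of $d$, we may assume that
\[
a_1-b_m=1,\qquad (s-t)^2/\Lambda\le d(s,t)\le(s-t)^2\quad\text{on }[b_m,a_1],
\]
and that every gap $a_i-b_j$ is at least $1/\Lambda$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a factor $\Lambda^{c}$, with $c$ an absolute constant.

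A subrectangle $[P,Q]$, with lower left vertex $P$ and upper right vertex $Q$, defines an instance of~\eqref{eq:P}. The cost of an arm is the length of its interval within the subrectangle, and arms of zero length are removed. Denote the value by $T(P,Q)$. Every feasible sample size exceeds one, and the constant vector $2\Lambda^3$ is feasible. Hence $T(P,Q)\le2\Lambda^4$.

Suppose that $M$ is an interior point of the optimal trace of $[P,Q]$. By~\eqref{eq:KKT} and~\eqref{eq:segments}, the solution restricts to the solutions of $[P,M]$ and $[M,Q]$. In particular, $T(P,Q)=T(P,M)+T(M,Q)$.

The next lemma is a lattice argument in the manner of \citet{Top78}.

\begin{lemma}[Comparison]\label{lem:compare}
Lowering bottom costs or removing bottom arms weakly decreases every optimal $x_i$ and weakly increases every remaining optimal $y_j$. The same holds with the roles of top and bottom exchanged.
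\end{lemma}

\begin{proof}
Let $(\bm x,\bm y)$ and $(\tilde{\bm x},\tilde{\bm y})$ be the old and new solutions. The point $(\bm x\vee\tilde{\bm x},\bm y\wedge\tilde{\bm y})$, with $y_j$ kept on removed arms, is feasible for the old problem. The point $(\bm x\wedge\tilde{\bm x},\bm y\vee\tilde{\bm y})$ is feasible for the new one. The sum of their costs is at most the sum of the two optimal values, because the smaller bottom sample size is paired with the larger cost. By uniqueness, they are the two solutions.
\end{proof}

\subsection{Testing a point}

\begin{lemma}[Shooting]\label{lem:shoot}
Let $[P,Q]$ contain $n$ arms, and let $y$ be the optimal sample size of its first bottom arm. Given $\bar y>0$, we can certify one of $\bar y\le y$ and $\bar y\ge y$ with $O(n)$ operations. The same holds for the last bottom arm.
\end{lemma}

\begin{proof}
Assign $\bar y$ to the first bottom arm and draw a trace from $P$. On entering a cell, determine the one new sample size from $C_{i,j}=1$. At an interior grid point, advance first the top index and then the bottom index.

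The equation for a new bottom arm is always solvable, since $x_iA_i(b_{j+1})>x_iA_i(b_j)>1$. The equation for a new top arm $i$ fails exactly when $y_jB_j(a_i)\le1$. If it fails in the first cell, then $\bar y<y$.

Otherwise, stop at the first point $M$ where the trace reaches the right or top side, or where the equation fails. By Lemma~\ref{lem:local} and~\eqref{eq:KKT}, the assigned sample sizes solve $[P,M]$. Lemma~\ref{lem:compare} gives $\bar y\ge y$ if $M$ is on the right side, and $\bar y\le y$ if it is on the top side.

In case of failure, let $M^*$ be the point of the optimal trace on the vertical line through $M$. Suppose that $M$ is weakly below $M^*$. Comparing $[P,M]$ with $[P,M^*]$ shows that the current $y_j$ is at least its optimal value in $[P,Q]$. That value is feasible against the next top arm, so the equation could not have failed. Hence $M$ is above $M^*$, and the same comparison gives $\bar y\le y$.

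For the last bottom arm, reflect the means. This exchanges top and bottom and reverses their order, so it gives a test for the last top arm. The last cell is binding, so the equation $C_{i,j}=1$ converts it into a test for the last bottom arm. If this equation has no solution for $\bar y$, then $\bar y$ is too small.
\end{proof}

Fix $\delta=(\epsilon/\Lambda)^{\Theta(1)}$ with a sufficiently large absolute exponent and with $1/\delta$ an integer. Put $\eta=\delta^3$. The \emph{trial heights} are the numbers in $\delta(\mathbb Z+\frac12)$. From now on, the rectangles of the algorithm have vertical sides on grid lines, and horizontal sides at trial heights or on the boundary of the full rectangle.

Take such a rectangle $[P,Q]$ and an interior vertical grid line. Let $M$ be an interior point of this line at a trial height $z$, and let $M^*$, at height $z^*$, be the point of the optimal trace on it. The rectangles $[P,M]$ and $[M,Q]$ share one bottom arm $c$. Let $y^-$ and $y^+$ be its optimal sample sizes in them. Its cost in each is at least $\delta/2$, so $1\le y^\pm\le4\Lambda^4/\delta$.

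\begin{lemma}[Splitting]\label{lem:split}
If $y^->y^+$ then $z<z^*$, and if $y^-<y^+$ then $z>z^*$. If $\min\{y^-,y^+\}\ge(1-\eta)\max\{y^-,y^+\}$, then
\[
T(P,Q)-T(P,M)-T(M,Q)\lesssim\delta .
\]
\end{lemma}

\begin{proof}
Let $(\bm x,\bm y)$ solve $[P,Q]$, and suppose that $z\le z^*$. Comparing $[P,M]$ with $[P,M^*]$ gives $y^-\ge y_c$. Comparing $[M,Q]$ with $[M^*,Q]$ shows that the top sample sizes in $[M,Q]$ are at least those of $\bm x$. Arm $c$ binds with one of these top arms, and $(\bm x,\bm y)$ is feasible, so $y^+\le y_c$. Thus $y^-\ge y^+$. Exchanging the two sides shows that $z\ge z^*$ implies $y^-\le y^+$. This proves the first assertion.

For the second we use the following claim. Let $i<i'$ and $j<j'$, and suppose that $C_{i,j},C_{i',j'}\ge1-\eta$. Suppose also that one of the pairs $(i',j)$ and $(i,j')$ has evidence one, and that both of its terms are at least $s>\eta$ at its contact point $t_0$. Then the other pair has evidence at least $\chi(1-\eta)$, where $\chi=1-\eta/s$.

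If the pair with evidence one is $(i',j)$, subtraction gives $F_i(t_0)\ge F_{i'}(t_0)-\eta\ge\chi F_{i'}(t_0)$, and likewise $G_{j'}(t_0)\ge\chi G_j(t_0)$. By Lemma~\ref{lem:cross}, the inequality $F_i\ge\chi F_{i'}$ persists for $t\ge t_0$, and $G_{j'}\ge\chi G_j$ persists for $t\le t_0$. In both ranges, $F_i+G_{j'}\ge\chi(1-\eta)$. If the pair is $(i,j')$, the same reasoning gives $F_{i'}\ge\chi F_i$ for $t\le t_0$ and $G_j\ge\chi G_{j'}$ for $t\ge t_0$. This proves the claim.

Now join the two solutions, giving arm $c$ the larger of $y^-$ and $y^+$. Pairs within one rectangle remain feasible. Let $r$ be the last top arm on the left. For $i\le r$ and $j>c$, apply the claim with the binding pair $(r+1,c)$ and the value $y^+$. For $i>r$ and $j<c$, apply it with the binding pair $(r,c)$ and the value $y^-$.

The sample sizes in these binding pairs lie in $[1,4\Lambda^4/\delta]$. So their contact points are at distance $\gtrsim\delta$ from both means, and we may take $s\gtrsim\delta^2$. Dividing the joined vector by $\chi(1-\eta)$ makes it feasible. Therefore
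\[
T(P,Q)\le\frac{T(P,M)+T(M,Q)}{\chi(1-\eta)^2},
\]
and $\eta/s\lesssim\delta$ finishes the proof.
\end{proof}

\subsection{Stability}

Let $(\bm x^*,\bm y^*)$ solve the full problem. Its coordinates lie in $[1,2\Lambda^4]$.

\begin{lemma}[Stability]\label{lem:stable}
There are absolute constants $c_0$ and $c'$ with the following property. Suppose that the restriction of $(\bm x^*,\bm y^*)$ to $[P,Q]$ costs at most $T(P,Q)+D$, where $D\le\Lambda^{-c_0}$. Let $(\bm x,\bm y)$ solve $[P,Q]$. In every cell $(i,j)$ where its trace has width or height at least $1/\Lambda$,
\[
|x_i/x_i^*-1|+|y_j/y_j^*-1|\lesssim\sqrt D .
\]
Moreover, this trace rises by at least $\Lambda^{-c'}$ over the interval of each top arm.
\end{lemma}

\begin{proof}
Let $t$ and $t^*$ be the two contact points of the pair. Since $A_i,B_j\le1$, equation~\eqref{eq:segments} gives $\mu_{i,j}\ge1/\Lambda$. By~\eqref{eq:gap} and an identity that follows directly from~\eqref{eq:d},
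\[
1+\Lambda D\ge x_i^*A_i(t)+y_j^*B_j(t)
=C_{i,j}(x_i^*,y_j^*)+(x_i^*+y_j^*)\,d(t^*,t).
\]
Hence $1\le C_{i,j}(x_i^*,y_j^*)\le1+\Lambda D$ and $|t-t^*|\le\Lambda\sqrt D$.

We have $x_i/y_j=(t-b_j)/(a_i-t)$, and $t^*$ is at distance $\gtrsim1$ from both means. So the two ratios $x_i/x_i^*$ and $y_j/y_j^*$ agree up to a relative error $\lesssim\sqrt D$. By homogeneity and monotonicity, $1/C_{i,j}(x_i^*,y_j^*)$ lies between them. This proves the first claim.

Each top arm has cost at least one, so its interval contains a cell in which the trace has width at least $1/\Lambda$. For large $c_0$, both sample sizes in that cell lie in $[1,4\Lambda^4]$. The slope there is then $\gtrsim1$, which proves the second claim.
\end{proof}

\subsection{The algorithm and its analysis}

The algorithm maintains rectangles joined vertex to vertex from the origin to the upper right vertex of the grid. It starts with the full rectangle. Let the \emph{deficit} $D$ be $T^*$ minus the sum of their values. The costs of $(\bm x^*,\bm y^*)$ in these rectangles sum to $T^*$, and each is at least the value of its rectangle. So Lemma~\ref{lem:stable} applies to all of them while $D\le\Lambda^{-c_0}$.

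\paragraph{One split.}
In a rectangle $[P,Q]$ with several top arms, take the grid line that divides these arms most evenly. Run a binary search over the interior trial heights. At each trial, use Lemma~\ref{lem:shoot} and bisection to enclose $y^-$ and $y^+$ in intervals of relative width $\eta/4$.

If the intervals intersect, split at that height. By Lemma~\ref{lem:split}, the deficit increases by $\lesssim\delta$. If they are disjoint, the same lemma tells on which side $z^*$ lies. If the search ends without an intersection, split at the largest trial height $z$ below $z^*$.

We bound the loss in the last case. By Lemma~\ref{lem:stable} and the choice of $\delta$, this height exists and is at least $\Lambda^{-c'}/2$ above $P$. Also $z^*-z\le\delta$ and $T(M,Q)\ge T(M^*,Q)$. In any solution, $y_j$ is the least value feasible against $\bm x$, so it is nonincreasing in $j$. Hence $y^-\le4\Lambda^{4+c'}$. Assigning $y^-$ to the additional bottom intervals of $[P,M^*]$ is feasible, so
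\[
T(P,M^*)\le T(P,M)+4\Lambda^{4+c'}\delta .
\]
Again the deficit increases by $\lesssim\delta$.

There are fewer than $K\le\Lambda$ splits. By induction, $D\lesssim\delta$ throughout, and the choice of $\delta$ keeps $D\le\Lambda^{-c_0}$.

\paragraph{Recovering the allocation.}
At the end, each rectangle contains one top arm $i$. Let $Y_j(x)$ solve $C_{i,j}(x,Y_j(x))=1$. This function is convex and decreasing, with derivative $-1/\rho_{i,j}$. So the objective $w_ix+\sum_jw'_jY_j(x)$ is convex, and we can evaluate its derivative. Treat $x$ as too small when some $Y_j(x)$ does not exist. Bisection on $[1,2\Lambda^4]$ then gives $\hat x_i\in[x_i,x_i+\delta]$.

For each bottom arm $j$, choose the rectangle in which its cost is largest. This cost is at least $1/\Lambda$. Set $\hat y_j=Y_j(\hat x_i)$ in that rectangle. The optimal trace in the corresponding cell has slope at least $\Lambda^{-2}$, so convexity gives $|\hat y_j-y_j|\le\Lambda^2\delta$.

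By Lemma~\ref{lem:stable}, every coordinate of $(\hat{\bm x},\hat{\bm y})$ has relative error $\lesssim\sqrt\delta$. For our choice of $\delta$ this is at most $\epsilon/3$. Summing and normalizing gives $T^*$ and $\bm p^*$ to relative error $\epsilon$.

\paragraph{Number of operations.}
A split of a rectangle with $n$ arms uses two nested binary searches and $O(n\log^2(\Lambda/\epsilon))$ operations. Consecutive rectangles share at most one arm, so each level of the recursion contains $O(K)$ arms in total. There are $O(\log K)$ levels. Sorting and the final bisections fit within the same bound. \qed

\end{document}
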